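# When Do Many Concepts Have a Least Common Subsumer? Existence and Size in CLASSIC with Total Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Description Logics with the same-as constructor, the least common subsumer (lcs) may fail to exist once attributes are interpreted as total functions. Küsters and Borgida analysed this for two descriptions built from conjunction and same-as, and conjectured that their results extend to CLASSIC. We prove the conjecture for CLASSIC with its modified semantics for individuals and without host individuals. The proof covers any number $k$ of descriptions and any mixture of total and partial attributes. Existence of the lcs is decidable in polynomial time for every fixed $k$, and is PSPACE-complete when $k$ is part of the input. For fixed $k\ge2$ and descriptions of size $n$ over arbitrarily many attributes, the worst-case size of a smallest lcs is $2^{\Theta(n^{2k-2})}$, which sharpens the known bounds even for $k=2$. For unbounded $k$ it is doubly exponential. If all attributes are total and $k\ge5$ is fixed, existence can be decided in time $O(n^{2k-2+\delta})$ for every $\delta>0$, and this exponent is optimal under the Strong Exponential Time Hypothesis.

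## 1. Introduction

Description Logics (DLs) describe classes of objects by terms built from concept names and binary relations. The relations are called *roles*, or *attributes* if they are functional. The CLASSIC language (Borgida & Patel-Schneider, 1994) can also require two chains of attributes to have the same value. For example,

$$\mathsf{Employee}\sqcap(\mathsf{office}\circ\mathsf{city}\downarrow\mathsf{birthplace})\sqcap\forall\mathsf{spouse}.\mathsf{Employee}$$

describes the employees who work in the city of their birth and whose spouse, if there is one, is also an employee. It is natural to read birthplace as a *total* function and spouse as a *partial* one.

### 1.1 Earlier Work on the Least Common Subsumer

Cohen, Borgida, and Hirsh (1992) introduced the *least common subsumer* (lcs) in order to generalize from examples. It is the most specific description that subsumes all the given ones. Cohen and Hirsh (1994) and Frazier and Pitt (1996) computed it by products of graphs.

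Küsters and Borgida (2001) observed that these constructions presuppose partial attributes. For total attributes they studied the language $\mathcal S$, which has only conjunction and same-as. They proved that two $\mathcal S$-descriptions need not have an lcs, and that its existence can be decided in polynomial time. They also showed that an existing lcs can be computed in time exponential in a polynomial of the input size $n$. Their examples force size $2^{\Omega(\sqrt n)}$.

Related questions arise for ground term equations. Vágvölgyi (2003) proved it decidable whether two finitely generated congruences on a term algebra have a finitely generated intersection. Gulwani, Tiwari, and Necula (2004) studied the same operation as a join in program analysis.

### 1.2 Two Descriptions vs. Many

The results for total attributes leave three questions open.

The first concerns the language. Küsters and Borgida conjectured that their results hold for CLASSIC and for its fragment CLASSIC⁻ without individuals. Their theorems also do not cover total and partial attributes together, as in the example above.

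The second concerns the number of descriptions, since one usually generalizes from more than two examples. Iterating the binary algorithm does not decide existence, because the final lcs may exist although an intermediate one does not.

The third concerns the true order of growth of the lcs, even for two descriptions.

### 1.3 New Results

We answer all three questions. Throughout, CLASSIC is the language defined by Küsters and Borgida, which omits host individuals. Individuals have the modified semantics of Borgida and Patel-Schneider. Consider $k\ge2$ descriptions of size at most $n$, with each attribute declared total or partial.

1. **Existence.** We characterize when the lcs exists (Theorem 1). For fixed $k$ this can be decided in time $O(n^{2k})$. For unbounded $k$ it is PSPACE-complete, even for $\mathcal S$ with two total attributes (Theorems 2 and 4). With at most one total attribute, the lcs always exists.

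2. **Size.** An existing lcs can be computed in time $2^{O((2n)^{2k-2})}$. For fixed $k$, size $2^{\Omega(n^{2k-2})}$ is unavoidable already in $\mathcal S$, if the number of total attributes may grow with $n$. For unbounded $k$ the size can be doubly exponential (Theorems 3 and 5).

3. **The exponent of the decision problem.** If all attributes are total, fast matrix multiplication lowers the exponent $2k$. For $k=2$ we obtain the matrix multiplication exponent $\omega$, and a smaller exponent would give faster algorithms for detecting cliques. For fixed $k\ge5$ we obtain $2k-2$, and a smaller exponent would refute the Strong Exponential Time Hypothesis (Theorems 2 and 6).

The case $k=2$ of the first two items proves the conjecture. We build on the completed graphs, products and same-as nodes of Küsters and Borgida. The exponent $2k-2$ arises as follows. Two paths can coincide in the graph of one description while remaining apart in each of the other $k-1$ graphs. Following them until they meet amounts to running $2k-2$ automata in parallel.

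Section 2 fixes the notation, and Section 3 characterizes subsumption for mixed attributes. Section 4 contains the existence criterion and the algorithms. Section 5 contains the lower bounds.

## 2. Formal Preliminaries

We are given disjoint finite sets of concept names, roles $\mathcal R$, attributes $\mathcal A$, and individuals $\mathcal O$. The attributes in a subset $\mathcal A_t\subseteq\mathcal A$ are *total*, and the others are *partial*. Let $\Sigma=\mathcal R\cup\mathcal A$.

**Definition 1** *The* local descriptions *are $\top$, $\bot$, concept names, enumerations $\{e_1,\dots,e_m\}$ of individuals, and $(\ge m\,r)$, $(\le m\,r)$, $r:e$ for $r\in\mathcal R$, $e\in\mathcal O$. The* CLASSIC descriptions *are built from local descriptions, $a:e$ with $a\in\mathcal A$, and $u\downarrow v$ with $u,v\in\mathcal A^*$, by means of $C\sqcap D$ and $\forall s.C$ with $s\in\Sigma$. The language* CLASSIC⁻ *has no enumerations and no descriptions $s:e$. The language $\mathcal S$ has only $\sqcap$ and $\downarrow$.*

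In $\mathcal S$, $\top$ abbreviates $\varepsilon\downarrow\varepsilon$.

An interpretation $\mathcal I$ maps concept names to sets, roles to binary relations, partial attributes to partial functions, and total attributes to total functions. It maps individuals to pairwise disjoint nonempty sets. The constructors are read as follows.

- An enumeration denotes the union of the sets of its individuals.
- $s:e$ requires an $s$-filler in $e^{\mathcal I}$.
- Number restrictions count fillers, where all fillers in the same $e^{\mathcal I}$ count as one.
- $u\downarrow v$ requires both chains to be defined and to yield the same element.
- $\top$, $\bot$, $\sqcap$ and $\forall$ have their usual meaning.

Without individuals, this is the standard semantics. We write $C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all $\mathcal I$.

**Definition 2** *Let $\mathcal L$ be one of the three languages. An* lcs in $\mathcal L$ *of $C_1,\dots,C_k$ is an $\mathcal L$-description that subsumes all $C_i$ and is subsumed by every $\mathcal L$-description that does so.*

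An *atom* is a description $\forall w.X$, where $w\in\Sigma^*$ and $X$ is local or a same-as equality. Every description is equivalent to a conjunction of atoms, since $\forall$ distributes over $\sqcap$ and $a:e\equiv(a\downarrow a)\sqcap\forall a.\{e\}$.

The *size* of a description is its number of symbol occurrences, with each name and number counting once. Running times refer to a random access machine. Numbers from the input are only compared and copied. Logarithms are binary.

## 3. Characterizing Subsumption

This section adapts the graph method of Borgida and Patel-Schneider (1994) and Küsters and Borgida (2001) to mixed attributes. Their nested graphs appear here as blocks of a single graph.

### 3.1 Description Graphs

**Definition 3** *A* description graph *is a finite rooted directed multigraph whose nodes are labeled with conjunctions of local descriptions. Each edge is either an* a-edge*, labeled with an attribute, or an* r-edge*, labeled with a role or a partial attribute. A path of a-edges is an* a-path.

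*The nodes are partitioned into* blocks*, and no a-edge leaves its block. Each block has an* entry *from which all its nodes are reachable by a-paths. The r-edges end in entries and arrange the blocks in a tree. The entry of the top block is the root, and every other block has exactly one incoming r-edge.*

An element $d$ *satisfies* a block if there is a map $\Upsilon$ from the block to the domain, called a *witness*, with these properties:

- $\Upsilon$ sends the entry to $d$, and each $\Upsilon(q)$ satisfies the label of $q$.
- $a^{\mathcal I}(\Upsilon(q))=\Upsilon(q')$ for each a-edge $(q,a,q')$.
- For each r-edge $(q,s,q')$, all $s$-fillers of $\Upsilon(q)$ satisfy the block of $q'$.

The graph denotes the set of elements that satisfy its top block.

### 3.2 Canonical Description Graphs

Let $*$ denote the union of $\mathcal O$ with an infinite set of anonymous names.

**Definition 4** *A description graph is* canonical *if the following hold.*

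1. *No node has two outgoing edges with the same label.*
2. *Each node $q$ is incoherent or coherent. An* incoherent *node has label $\bot$, has no outgoing edges, and forms a block by itself; we put $\mathrm{dom}(q)=\emptyset$. The label of a* coherent *node consists of concept names, at most one nonempty enumeration $\mathrm{dom}(q)$, and the restrictions in 3. If there is no enumeration, $\mathrm{dom}(q)=*$.*
3. *For each edge $(q,r,q')$ with $r\in\mathcal R$, the label of $q$ contains $(\ge m\,r)$, $(\le M\,r)$, and $r:e$ for all $e$ in a set $F$. Here $M=\infty$ means that there is no upper bound. We require*
$$F\subseteq\mathrm{dom}(q'),\qquad |F|\le m\le M\le|\mathrm{dom}(q')|,$$
*and $F=\mathrm{dom}(q')$ whenever $m=|\mathrm{dom}(q')|$ or $M=|F|$.*

**Lemma 1** *A description of size at most $n$ can be translated in time $O(n^2)$ into an equivalent canonical graph with at most $n$ nodes, at most $n$ edges, and labels of total size $O(n)$.*

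**Proof.** First process the description recursively at a current node $q$, starting at the root.

- For a conjunction, process both conjuncts at $q$.
- Add a local description to the label of $q$. If it mentions a role, also add an r-edge with that role to a new block.
- For $u\downarrow v$, add a-paths labeled $u$ and $v$ from $q$ to a common end.
- For $a:e$, add an a-edge labeled $a$ to a new node labeled $\{e\}$.
- For $\forall s.D$, add an edge labeled $s$ to a new node and process $D$ there. This is an a-edge if $s\in\mathcal A_t$, and otherwise an r-edge opening a new block.

The result is equivalent to the description. It has fewer than $n$ edges, and hence at most $n$ nodes.

Next, while a node has two outgoing edges with the same label, identify these edges and their targets. Conjoin the labels of the targets and unite their blocks. The new edge is an a-edge if one of the old edges was. For two r-edges, this step is justified by $\forall s.C\sqcap\forall s.D\equiv\forall s.(C\sqcap D)$. Otherwise the attribute has exactly one filler, to which the constraints of both targets apply. There are at most $n$ steps, each taking time $O(n)$.

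Finally, treat the blocks bottom-up. At each node, intersect the enumerations. For each role edge $(q,r,q')$, collect the fillers $F$ and the strongest bounds $m,M$. Replace $m$ by $\max(m,|F|)$ and $M$ by $\min(M,|\mathrm{dom}(q')|)$.

If a label in the block contains $\bot$ or an empty enumeration, or has $m>M$ or $F\not\subseteq\mathrm{dom}(q')$, replace the block and everything below it by an incoherent node. Otherwise set $F:=\mathrm{dom}(q')$ where $m=|\mathrm{dom}(q')|$, and set $\mathrm{dom}(q'):=F$ where $M=|F|$. If this empties $\mathrm{dom}(q')$, replace the block of $q'$ and everything below it by an incoherent node.

These steps preserve the meaning, because individuals denote disjoint sets and each counts as one filler. Shrinking $\mathrm{dom}(q')$ to a nonempty set does not disturb the conditions already established in the block of $q'$. The result is therefore canonical. Each set of individuals is copied across at most one edge, which gives the bounds on time and label size. □

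### 3.3 Completions and Subsumption

The *completion* $G^\infty$ of a canonical graph $G$ is obtained as follows. An incoherent node receives a loop for every $s\in\Sigma$, which is an a-edge iff $s$ is an attribute. Whenever any other node lacks an outgoing edge labeled $s$, it receives one to a new coherent node labeled $\top$, and this is repeated indefinitely. Such an edge is an a-edge if $s\in\mathcal A_t$. Otherwise it is an r-edge opening a new block, with $m=0$, $M=\infty$, $F=\emptyset$ if $s$ is a role.

The nodes of $G$ are *old*, and the new ones are *tree nodes*. The *depth* of a tree node is its distance from the old nodes. We write $q\cdot w$ for the node reached from $q$ by the word $w$. We shall use the following facts freely:

- A tree node has exactly one incoming edge.
- Predecessors of old nodes are old, and every node has finitely many ancestors.
- Every edge labeled with a total attribute is an a-edge.
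- An a-edge into a tree node is labeled with a total attribute.

**Lemma 2** *Let $q\ne q'$ be coherent nodes of $G^\infty$, and let $z\in\mathcal A_t^*$. If $q\cdot z=q'\cdot z$ and no proper prefix of $z$ has this property, then both paths consist of edges of $G$.*

**Proof.** The common end has two incoming edges, so it is old. Hence all nodes on both paths are old. They are also coherent, since a-edges do not leave blocks. Edges between coherent old nodes belong to $G$. □

Let $X$ be local or a same-as equality. We say that $X$ *holds at* a node $q$ of $G^\infty$ if $q$ is incoherent or $X$ is one of the following:

- $\top$, a concept name in the label of $q$, or an enumeration that includes $\mathrm{dom}(q)$;
- $(\ge j\,r)$ with $j\le m$, $(\le j\,r)$ with $j\ge M$, or $r:e$ with $e\in F$, where $m,M,F$ belong to the edge labeled $r$ at $q$;
- $u\downarrow v$, where $u$ and $v$ label a-paths from $q$ to the same node.

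The last condition is also met at incoherent nodes, because of their loops. If $X$ holds at a tree node, then $X\equiv\top$.

**Lemma 3** *Let $G$ be canonical with root $q_0$. Then $G\sqsubseteq\forall w.X$ iff $X$ holds at $q_0\cdot w$.*

**Proof.** Put $q=q_0\cdot w$, and suppose that $X$ holds at $q$. If $q$ is a tree node, there is nothing to prove. Otherwise let $d'$ be a $w$-successor of an instance of $G$. By induction on $w$, the block of $q$ has a witness $\Upsilon$ with $\Upsilon(q)=d'$. In particular, $q$ is coherent. The witness extends along a-edges into tree nodes, since these carry total attributes. Hence $d'$ satisfies $X$.

Now suppose that $X$ does not hold at $q$. Then all nodes on the path labeled $w$ are coherent. We build an interpretation from copies of blocks of $G^\infty$, starting with one copy of the top block. Within a copy, the a-edges give the attribute values and the labels give the concept names.

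For each copy $d$ of a node $q'$ and each r-edge $(q',s,q'')$, attach $g$ fresh copies of the block of $q''$, whose entries become the $s$-fillers of $d$. If $q''$ is incoherent, take $g=0$. Otherwise we may choose any $g\in\{0,1\}$ for an attribute, and any integer $g$ with $m\le g\le M$ for a role.

Give each element a name from the set $\mathrm{dom}$ of its node. The fillers of one role at one element must get distinct names that include all of $F$, which Definition 4 makes possible. Let $e^{\mathcal I}$ consist of the elements named $e$ and one extra element, whose only edges are loops for the total attributes. For all these choices, the copy of the root in the top block is an instance of $G$.

Along a role edge to a coherent node $q''$, we can obtain a filler with any prescribed name $\nu\in\mathrm{dom}(q'')$. This is automatic if $\nu\in F$. Otherwise $F\ne\mathrm{dom}(q'')$, so $M>|F|$, and $g=\max(m,|F|+1)$ works. We can thus give the root a $w$-successor $d$ that is a copy of $q$ and has any prescribed name in $\mathrm{dom}(q)$. The choices for the r-edges leaving the block copy of $d$ remain free. We use them to falsify $X$ at $d$.

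- If $X$ is $\bot$ or a concept name, it is already false.
- If $X$ is an enumeration, give $d$ a name outside it.
- For $(\ge j\,r)$ take $g=m$, and for $(\le j\,r)$ take $g=\max(m,j+1)$.
- For $r:e$ take $g=m$ and avoid the name $e$. This is possible, because $e\in\mathrm{dom}(q\cdot r)\setminus F$ implies $m<|\mathrm{dom}(q\cdot r)|$.
- For $u\downarrow v$, if one of the two paths contains an r-edge, take $g=0$ at its first r-edge. Otherwise the paths end in different nodes, and hence in different elements. □

## 4. The LCS in CLASSIC

Let $C_1,\dots,C_k$ be descriptions of size at most $n$, where $k,n\ge2$. Let $G_1,\dots,G_k$ be canonical graphs equivalent to them. The characterizations below hold for any such graphs. For the complexity bounds we use those of Lemma 1.

### 4.1 The Product of the Completions

Let $p_0$ be the tuple of the roots. The *product* $P$ has as nodes the tuples $p_0\cdot w$, $w\in\Sigma^*$, computed coordinatewise in the $G_i^\infty$. Its edge $(p,s,p\cdot s)$ is an a-edge if it is one in every coordinate, and an r-edge otherwise.

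A node of $P$ is a *core node* if all its coordinates are old, and an *outer node* otherwise. It is *incoherent* if all its coordinates are. Predecessors of core nodes are core nodes.

There are at most $n^k$ core nodes. Apart from loops at incoherent nodes, there are at most $kn^k$ edges between them, since each of these uses an edge of some $G_i$.

We say that $X$ holds at $p$ if it holds at every coordinate. By Lemma 3,

$$C_1,\dots,C_k\sqsubseteq\forall w.X\quad\text{iff}\quad X\text{ holds at }p_0\cdot w. \tag{1}$$

Moreover, $u\downarrow v$ holds at $p$ iff $u$ and $v$ label a-paths of $P$ from $p$ to the same node.

**Definition 5** *For a core node $p$, let $P_p$ consist of the nodes and edges of all a-paths that start in $p$. A* same-as node *of $P_p$ is a node with at least two incoming edges in $P_p$.*

For $\mathcal S$-descriptions we use graphs without r-edges and with all labels $\top$. Every $P_p$ is then a subgraph of $P_{p_0}$, so only $p_0$ matters.

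### 4.2 Characterizing the Existence of an LCS

**Theorem 1** *Let $\mathcal L$ be $\mathcal S$,* CLASSIC⁻ *or* CLASSIC*, and let $C_1,\dots,C_k$ be $\mathcal L$-descriptions. They have an lcs in $\mathcal L$ iff $P_p$ has finitely many same-as nodes for every core node $p$. In that case it is also an lcs in* CLASSIC*, and the size of every lcs is at least the number of same-as nodes of any $P_p$.*

**Proof.** Let $E$ be an lcs in $\mathcal L$, and let $G_E$ be its graph from Lemma 1, with root $q_0$. Let $p=p_0\cdot w$ be a core node, and put $q=q_0\cdot w$. If $\mathcal L=\mathcal S$, it suffices to treat $w=\varepsilon$. In all cases, the atoms $\forall w.(u\downarrow v)$ then belong to $\mathcal L$.

By (1) and Lemma 3, the same equalities $u\downarrow v$ hold at $p$ and at $q$. Taking $u=v$ shows that the same words label a-paths from $p$ and from $q$. Therefore $p\cdot u\mapsto q\cdot u$ is a well-defined isomorphism from $P_p$ onto the graph of a-paths from $q$ in $G_E^\infty$. It sends same-as nodes to old nodes, whose number is at most the size of $E$. This proves the only-if direction and the size bound.

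Conversely, assume the finiteness condition. Let $Q_p$ be the set of nodes of $P_p$ that are core nodes or have a path in $P_p$, possibly empty, to a same-as node. This set is finite and closed under predecessors in $P_p$. For $x\in Q_p$, let $v_x$ label a shortest path from $p$ to $x$ in $P_p$.

For a core node $x$ that is not incoherent, form a conjunction $\ell(x)$ from its coherent coordinates. It contains their common concept names, and the union of their sets $\mathrm{dom}$ unless this is $*$. For each role it contains the least lower bound, the greatest upper bound, and the common fillers. Trivial conjuncts are omitted. Every conjunct of $\ell(x)$ holds at $x$, and every local description that holds at $x$ subsumes $\ell(x)$.

We now use the spanning tree translation of Cohen and Hirsh (1994). Put $E_p=\bot$ if $p$ is incoherent. Otherwise no node of $P_p$ is incoherent, and we put

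$$E_p=\mathop{\sqcap}_{\substack{(x,a,y)\text{ in }P_p\\ x,y\in Q_p}}(v_xa\downarrow v_y)\ \sqcap\mathop{\sqcap}_{\substack{x\in Q_p\\ x\text{ core}}}\forall v_x.\Big(\ell(x)\sqcap\mathop{\sqcap}_{\substack{(x,s,y)\text{ r-edge}\\ y\text{ core}}}\forall s.E_y\Big). \tag{2}$$

Each r-edge in (2) moves some coordinate down its tree of blocks, and no edge moves a coordinate up. The recursion thus has depth less than $kn$. After dropping conjuncts $\forall v.\top$, the description $E_p$ belongs to $\mathcal L$.

By construction, $E_p$ is equivalent to a conjunction of atoms $\forall w.X$ such that $X$ holds at $p\cdot w$. We claim that, conversely, $E_p\sqsubseteq\forall w.X$ whenever $X$ holds at $p\cdot w$. By (1), this makes $E_{p_0}$ an lcs in CLASSIC, and hence in $\mathcal L$.

We prove the claim by induction on $|w|$, for all core nodes $p$ at once. We may assume that $p$ is not incoherent. We may also assume that $p\cdot w$ is a core node, since otherwise $X\equiv\top$.

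Let $d\in E_p^{\mathcal I}$. By the first part of (2), the map $\Upsilon(x)=v_x^{\mathcal I}(d)$ is defined on $Q_p$ and respects the edges of $P_p$ within $Q_p$. Every other node of $P_p$ is outer and has exactly one incoming edge in $P_p$. That edge enters a tree node in some coordinate, so its attribute is total. By induction on the distance from $p$, the map $\Upsilon$ extends to all of $P_p$ and respects all its edges.

If $w$ labels an a-path from $p$, then $\Upsilon(p\cdot w)$ is the only $w$-successor of $d$. It satisfies $\ell(p\cdot w)$ and all equalities that hold at $p\cdot w$, so it satisfies $X$.

Otherwise write $w=w'sw''$, where $w'$ labels an a-path to a node $x$ and $(x,s,y)$ is an r-edge. Both $x$ and $y$ are core nodes. By (2), all $s$-fillers of $\Upsilon(x)$ satisfy $E_y$. By induction, $E_y\sqsubseteq\forall w''.X$. □

To make the criterion effective, we describe the outer same-as nodes. The next lemma extends Lemma 7 of Küsters and Borgida (2001) to $k$ coordinates.

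**Definition 6** *A triple $(h,h',z)$ is* critical *for $p$ if*

1. *$h\ne h'$ are core nodes of $P_p$, and $z\in\mathcal A_t^+$;*
2. *for some $i$ we have $h_i=h'_i$, and $h_i\cdot b$ is a tree node, where $b$ is the first letter of $z$;*
3. *$h\cdot z=h'\cdot z$, and no proper prefix of $z$ has this property.*

**Lemma 4** *Every path in $P_p$ from $p$ to an outer same-as node has a label $uz$ such that $(p\cdot u,h',z)$ is critical for $p$, for some $h'$. Moreover, $P_p$ has finitely many same-as nodes iff finitely many triples are critical for $p$.*

**Proof.** Let the path end in $y$. Choose a second path from $p$ to $y$ in $P_p$ with a different last edge. Among the coordinates of $y$ that are tree nodes, let $y_i$ have the greatest depth. Let $z$ label the path to $y_i$ from its last old ancestor $g$.

Tree nodes have unique incoming edges, so the two paths have labels $uz$ and $u'z$, where $h=p\cdot u$ and $h'=p\cdot u'$ satisfy $h_i=h'_i=g$. The letters of $z$ label a-edges into tree nodes, so they are total. If some $h_j$ or $h'_j$ were a tree node, then $y_j$ would have depth greater than $|z|$. Hence $h$ and $h'$ are core nodes. The two last edges differ but have the same label, so their sources differ. By determinism, no proper prefix of $z$ leads from $h$ and $h'$ to a common node. The triple is therefore critical.

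Conversely, each critical triple gives an outer same-as node $h\cdot z$. A given node arises from only finitely many triples, since $|z|$ is the depth of one of its coordinates. As there are finitely many core nodes, the second assertion follows. □

**Corollary 1** *If at most one attribute is total, the lcs always exists.*

**Proof.** Of any two words in $\mathcal A_t^+$, one is then a prefix of the other. Each pair $h,h'$ thus occurs in at most one critical triple. □

### 4.3 Deciding the Existence of an LCS

Once two paths have met in a coordinate, we need not remember where they are in that coordinate. For tuples $h,h'$, let $[h,h']$ be the tuple whose $j$-th entry is the symbol "$=$" if $h_j=h'_j$, and the pair $(h_j,h'_j)$ otherwise.

Define a deterministic automaton $H$ over $\mathcal A_t$ as follows. Its states are the tuples whose $j$-th entry is "$=$" or a pair of distinct nodes of $G_j$, with at least one entry "$=$". The final state $\sigma$ has only entries "$=$" and no outgoing transitions. Any other state has a transition labeled $a$ if, for each of its pair entries $(q,q')$, both nodes have an outgoing edge labeled $a$ in their graph $G_j$. The transition replaces $(q,q')$ by $(q\cdot a,q'\cdot a)$, or by "$=$" if these nodes coincide. Entries "$=$" are kept.

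A transition is determined by the position of one entry "$=$" of its source and, for each other position $j$, by "$=$" or a pair of edges of $G_j$. States are counted in the same way, using pairs of nodes. The numbers of states and of transitions are thus each at most

$$k(n^2+1)^{k-1}\le\eta:=(2n)^{2k-2}.$$

Call a state *unbounded* if infinitely many paths lead from it to $\sigma$. Equivalently, it reaches a cycle from which $\sigma$ is reachable.

**Lemma 5** *Given conditions 1 and 2 of Definition 6, condition 3 holds iff $z$ leads from $[h,h']$ to $\sigma$ in $H$. Consequently, the lcs fails to exist iff there are core nodes $h\ne h'$, an index $i$, and $b\in\mathcal A_t$ such that*

*(i) $h$ and $h'$ lie in a common $P_p$;*

*(ii) $h_i=h'_i$, and $h_i\cdot b$ is a tree node;*

*(iii) $b$ leads from $[h,h']$ to an unbounded state.*

**Proof.** For each $j$, the nodes $h_j$ and $h'_j$ lie in the block of $p_j$. If they differ, they are therefore coherent. If condition 3 holds, Lemma 2 shows that their paths use edges of $G_j$ until they meet. The automaton $H$ follows exactly such paths, and it reaches $\sigma$ when the last pair meets. This proves the first assertion in both directions. There are finitely many choices of $p,h,h',b$, so the second follows from Theorem 1 and Lemma 4. □

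Let $\omega_k$ be the exponent of multiplying an $n^{k-1}\times n$ matrix by an $n\times n^{k-1}$ matrix. Then $\omega_k\ge2k-2$ and $\omega_2=\omega<2.38$. Le Gall (2012) showed that, for $\alpha\le0.3$ and every $\delta>0$, an $N\times N^\alpha$ matrix can be multiplied by an $N^\alpha\times N$ matrix with $O(N^{2+\delta})$ operations. Hence $\omega_k=2k-2$ for $k\ge5$.

**Theorem 2** *The existence of the lcs of $k\ge2$* CLASSIC *descriptions of size at most $n$ can be decided*

*(a) in polynomial space, with $k$ part of the input;*

*(b) in time $O(n^{2k})$, for fixed $k$;*

*(c) in time $O(n^{\omega_k+\delta})$, for fixed $k$ and $\delta>0$, if all attributes are total.*

**Proof.** (a) We guess the data of Lemma 5. Walk in the core from $p_0$ to $p$, and along a-edges from $p$ to $h$ and to $h'$. Guess $i$ and $b$, and check (ii). In $H$, take the transition $b$ from $[h,h']$, and guess a path to some state, a nonempty cycle through that state, and a path from it to $\sigma$. Only a constant number of tuples is stored. Savitch's (1970) theorem gives a deterministic polynomial-space algorithm.

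(b) The graphs $G_i$, their transition tables, the core, and $H$ can be built in time $O(n^{2k-2})$. The unbounded states are found within the same bound from the strongly connected components of $H$.

The pairs satisfying (i) are those reachable from the pairs $(p,p)$ by moving one component at a time along a-edges of the core. This search takes time $O(n^{2k})$. For each pair, choose $j$ with $h_j\ne h'_j$. Only the labels $b$ of edges leaving $h_j$ in $G_j$ need to be tested, which makes $O(n^{2k})$ tests in total.

(c) We first show that (iii) now implies (i). Write a core node as $h=p_0\cdot wu$, where $u\in\mathcal A^*$ and $w$ is empty or ends in a role. All coordinates of $p=p_0\cdot w$ are entries, and $u$ labels an a-path because all attributes are total. So $h$ lies in $P_p$, where $p$ is the tuple of the entries of the blocks of the $h_j$. Under (iii), $h_j$ and $h'_j$ have a-paths to a common node, so they share a block. Thus $h$ and $h'$ determine the same $p$.

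To test (ii) and (iii), form a $0/1$ matrix $Z$ for each pair of indices $i\ne j$. A row consists of an edge of $G_j$, with source $h_j$ and label $b\in\mathcal A_t$, together with nodes $h_l$ of $G_l$ for all $l\notin\{i,j\}$. A column is a node $h_i$ of $G_i$. The entry is $1$ iff $(h_1,\dots,h_k)$ is a core node and $h_i\cdot b$ is a tree node. There are at most $n^{k-1}$ rows and $n$ columns.

Two rows with the same $b$ and different $h_j$ extend to core nodes $h,h'$ satisfying (ii) iff their entry in $ZZ^{T}$ is nonzero. The rows alone determine $[h,h']$, because its $i$-th entry is "$=$". After computing $ZZ^T$, we can therefore test (iii) for all pairs of rows in time $O(n^{2k-2})$. □

### 4.4 Computing the LCS

**Theorem 3** *If $k\ge2$* CLASSIC *descriptions of size at most $n$ have an lcs, then one can be computed in time $2^{O((2n)^{2k-2})}$, and its size obeys the same bound. The implied constant is independent of $k$ and $n$.*

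**Proof.** We evaluate (2). Let $(h,h',bz')$ be critical for $p$. By Lemma 5, $z'$ labels a path to $\sigma$ from a state that is not unbounded. This path repeats no state, so it is determined by its start and its set of transitions. Hence there are at most $n^{2k}\cdot kn\cdot2^\eta$ critical triples for $p$, with words of length at most $\eta+1$. They can be listed in time $2^{O(\eta)}$ by searching the states of $H$ from which $\sigma$ is reachable.

An edge of $P_p$ that ends in an outer node of $Q_p$ lies on a path from $p$ to an outer same-as node. By Lemma 4, it lies on the path labeled $z$ from $h$, for some critical triple $(h,h',z)$. All other edges within $Q_p$ join core nodes. We can thus compute $Q_p$, its edges and the words $v_x$ in time $2^{O(\eta)}$. This bounds the cost of one call of (2), apart from its recursive calls.

Each call makes at most $kn^k$ recursive calls, and the depth is less than $kn$. The total number of calls is $2^{O(k^2n\log n)}$. This is $2^{O(\eta)}$, since $k^2\le4^{k-1}$ and $n\log n\le n^{2k-2}$. □

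**Remark 1** The recursion alone can cause exponential growth, even for two descriptions with only partial attributes $a,b$. Let

$$C=(\varepsilon\downarrow aa)\sqcap(\varepsilon\downarrow b)\sqcap(a\downarrow ab),\qquad D_0=\top,\qquad D_{m+1}=(\varepsilon\downarrow a)\sqcap\forall b.D_m.$$

Let $w\in\{b,ab\}^j$ with $j<m$. Both $C$ and $D_m$ are subsumed by $\forall w.(\varepsilon\downarrow aa)$. However, $C$ is not subsumed by $\forall w.(\varepsilon\downarrow a)$, and $D_m$ is subsumed by neither $\forall w.(b\downarrow b)$ nor $\forall wa.(b\downarrow b)$.

Apply Lemma 3 to the canonical graph of any lcs of $C$ and $D_m$. The nodes $q_0\cdot w$ and $q_0\cdot wa$ are distinct old nodes of one block, and their edges labeled $b$ are r-edges. Distinct r-edges open distinct blocks. By induction on $j$, the $2^j$ nodes $q_0\cdot w$ lie in distinct blocks. The lcs therefore has size at least $2^{m-1}$.

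The polynomial bound for partial attributes in Corollary 2 of Küsters and Borgida (2001) thus fails for descriptions written without sharing of subdescriptions. We do not use that bound.

## 5. Lower Bounds for Same-as and Total Attributes

In this section all attributes are total and all inputs are $\mathcal S$-descriptions. We specify them by deterministic rooted graphs that have only a-edges and labels $\top$. Such a graph is canonical. It is equivalent to the conjunction of $v_xa\downarrow v_y$ over its edges $(x,a,y)$, where $v_x$ labels a shortest path from the root to $x$. If these paths have bounded length, the description has size linear in that of the graph.

### 5.1 Simulating Automata

Automata are deterministic and may have undefined transitions. The size of an automaton is its number of states plus its number of transitions.

**Lemma 6** *Let $B_1,\dots,B_{2k-2}$ be automata of size at most $N$, and let $L$ be the intersection of their languages. One can construct in linear time $\mathcal S$-descriptions $C_1,\dots,C_k$ of size $O(N)$ whose lcs exists iff $L$ is finite. If it exists, every lcs has size at least $|L|$, even in* CLASSIC*. The same can be achieved in polynomial time with two attributes and descriptions of size $O(N\log N)$.*

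**Proof.** The attributes are the input letters and new symbols $\alpha,\beta,\#,c_1,\dots,c_{2N+1}$. For $j<k$, the graph $G_j$ consists of a root, disjoint copies of $B_{2j-1}$ and $B_{2j}$, and a node $f$ without outgoing edges. Edges $\alpha$ and $\beta$ lead from the root to the two initial states, respectively. An edge $\#$ leads from each accepting state to $f$. The root also has an edge to every other node, labeled with distinct symbols $c_l$, so that $C_j$ has size $O(N)$. Finally, let $C_k=\alpha\downarrow\beta$.

Two distinct words lead from the root of $G_k^\infty$ to the same node iff they are $\alpha u$ and $\beta u$ for some $u$. In $G_j$, $j<k$, the only node reachable from both initial states is $f$. By Lemma 2, $\alpha u$ and $\beta u$ lead to the same node of $G_j^\infty$ iff $u$ has a prefix $z\#$ with $z$ accepted by both $B_{2j-1}$ and $B_{2j}$.

Two distinct words therefore lead to the same node of $P$ iff they are $\alpha z\#u$ and $\beta z\#u$ with $z\in L$. Their paths have different last edges iff $u=\varepsilon$. So the same-as nodes of $P_{p_0}$ are the nodes $p_0\cdot\alpha z\#$ with $z\in L$, and these are pairwise distinct. Theorem 1 gives both claims.

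For the last assertion, first delete the input letters that do not occur in $B_1$. Encode the remaining $O(N)$ attributes by distinct words of one length $O(\log N)$ over two attributes. Replace the outgoing edges of each node by the prefix tree of their code words, with the original targets in place of its leaves. The node $f$ is still the only one reachable from both initial states, and the argument applies to the encoded words. □

### 5.2 The Complexity of Existence

**Theorem 4** *For $\mathcal S$,* CLASSIC⁻ *and* CLASSIC *with total attributes allowed, deciding whether a given sequence of descriptions has an lcs is PSPACE-complete. Hardness holds for $\mathcal S$ with only two attributes, both total.*

**Proof.** Membership is Theorem 2(a). Kozen (1977) showed that it is PSPACE-complete to decide whether a sequence of deterministic automata has an empty intersection. We may assume that their number is even. Add a loop with a new letter $\diamond$ to every state. The new intersection is empty if the old one was, and infinite otherwise. Now apply Lemma 6 with two attributes. □

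By Corollary 1, two total attributes are necessary for this result.

### 5.3 The Size of the LCS

**Theorem 5** *There is a constant $c$ such that, for all $k\ge2$ and $n\ge c\log k$, there are $k$ $\mathcal S$-descriptions of size at most $n$, over $O(n)$ total attributes, with the following property. Their lcs exists, and every* CLASSIC *description equivalent to it has size at least*
$$2^{(n/(c\log k))^{2k-2}}.$$

**Proof.** Let $t=2k-2$ and $N\ge2$. We distribute a counter with $t$ digits in base $N$ over $t$ automata. An *instruction* consists of a position $j\in\{0,\dots,t-1\}$ and a spare bit, which is ignored.

The automaton for position $i$ stores a digit, initially $0$, and accepts when the digit is $N-1$. It treats an instruction with position $j$ as follows.

- If $j<i$, it keeps its digit.
- If $j=i$, it increments its digit, and rejects if the digit was already $N-1$.
- If $j>i$, it resets its digit to $0$, and rejects unless the digit was $N-1$.

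At a counter value below $N^t-1$, exactly one position avoids rejection, namely that of the lowest digit different from $N-1$. This instruction adds one to the counter. At the value $N^t-1$, every instruction is rejected. Because of the spare bits, the intersection consists of exactly $2^{N^t-1}$ words.

Now write each instruction as a block of $\lceil\log t\rceil+1$ bits, and let the automaton for position $t-1$ reject the codes $j\ge t$. Comparing $j$ with a fixed $i$ takes a constant number of states per bit. Each automaton then has size $O(N\log k)$.

Lemma 6 gives descriptions of size at most $c'N\log k$, for some constant $c'$. Their lcs exists and has size at least $2^{N^t-1}\ge2^{(N/2)^t}$. Take $c=4c'$ and $N=\lfloor n/(c'\log k)\rfloor$. □

**Corollary 2** *Consider $\mathcal S$,* CLASSIC⁻ *or* CLASSIC *with arbitrarily many total attributes, and inputs that have an lcs. For fixed $k\ge2$, the worst-case size of a smallest lcs of $k$ descriptions of size at most $n$ is $2^{\Theta(n^{2k-2})}$. For unbounded $k$, it is doubly exponential in the total input size. More precisely, inputs of total size $O(k\log k)$ can force size $2^{2^{2k-2}}$.*

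**Proof.** Combine Theorems 3 and 5. For the last assertion, take $n=\lceil2c\log k\rceil$. □

### 5.4 The Exponent of the Decision Problem

The Strong Exponential Time Hypothesis implies that satisfiability of CNF formulas with $\mu$ variables cannot be decided in time $2^{(1-\gamma)\mu}$ times a polynomial, for any $\gamma>0$. Nešetřil and Poljak (1985) showed that, for fixed $t$, cliques of size $3t$ in graphs with $\mu$ vertices can be detected in time $\mu^{\omega t+o(1)}$. We relate Theorem 2(c) to these two bounds.

**Theorem 6** *Let $0<\delta\le1$, and consider the existence of the lcs of $k$ $\mathcal S$-descriptions of size at most $n$ with total attributes.*

*(a) If it is decidable in time $O(n^{2k-2-\delta})$ for some fixed $k\ge2$, then the Strong Exponential Time Hypothesis fails.*

*(b) If it is decidable in time $O(n^{\omega-\delta})$ for $k=2$, then for all sufficiently large fixed $t$, cliques of size $3t$ can be detected in time $O(\mu^{(\omega-\delta/2)t})$.*

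**Proof.** (a) We use the known technique of splitting the variables of a formula among automata (see Wehar, 2016; de Oliveira Oliveira & Wehar, 2020). Divide the $\mu$ variables evenly into $t=2k-2$ groups. An input word consists of an assignment, followed by a group number for each clause. The $i$-th automaton remembers the values of the $i$-th group and checks that they satisfy every clause marked $i$.

The automata have size $2^{\mu/t}$ times a polynomial. Their intersection is nonempty iff the formula is satisfiable. Add $\diamond$-loops as in Theorem 4 and apply Lemma 6. The assumed algorithm then decides satisfiability in time $2^{(1-\delta/t)\mu}$ times a polynomial.

(b) Take a graph without loops on a set $V$ of $\mu$ vertices. The attributes are $V\cup\{\alpha,\beta,\diamond,\#\}$. Let $K,K',K''$ range over the words in $V^t$ that list a clique of size $t$. A *$K$-step* between two nodes consists of parallel edges, one for each vertex adjacent to all vertices of $K$.

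The graph $G_1$ starts with the prefix tree of all words $\alpha K$ and $\beta K$, and has three distinguished nodes $s_\alpha,s_\beta,f$.

- From the end of each $\alpha K$, a chain of $2t$ $K$-steps leads to $s_\alpha$.
- From the end of each $\beta K$, a chain of $t$ $K$-steps followed by a path labeled $K$ leads to $s_\beta$.
- Both $s_\alpha$ and $s_\beta$ have a $\diamond$-loop and a $\#$-edge to $f$.

The inner nodes of these chains are new, and unreachable nodes are deleted.

In $G_2$, both $\alpha$ and $\beta$ lead from the root to one node. A chain of $t$ steps follows, each with parallel edges for all of $V$, and then the full prefix tree of $V^t$. Each leaf that does not list a clique of size $t$ gets a loop for every attribute.

Both graphs have $O(\mu^{t+1})$ edges, and all nodes are within distance $O(t)$ of the root. So the descriptions have size $n=O(\mu^{t+1})$ and can be built in that time. We claim that the lcs fails to exist iff there is a clique of size $3t$.

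If $K,K',K''$ together list such a clique, then

$$(p_0\cdot\alpha KK'',\ \ p_0\cdot\beta K'K'',\ \ K'\diamond^j\#)$$

is critical for every $j\ge0$. Hence there is no lcs.

Conversely, if there is no lcs, some critical triple $(h,h',z)$ has $|z|>3t+2$. By Lemma 2, distinct nodes of $G_2$ that meet do so within $2t+1$ steps, since by then both paths have reached leaves. So the index in Definition 6 is $i=2$. Thus $h_2=h'_2$, this node is not a leaf with loops, and $h_1\ne h'_1$. It follows that words leading to $h$ and $h'$ have the same length $\lambda$, with $1\le\lambda\le2t+1$.

The paths labeled $z$ from $h_1$ and $h'_1$ use edges of $G_1$. After $3t+1-\lambda$ steps they are still apart, so one is in $s_\alpha$ and the other in $s_\beta$. In particular, the first letter of $z$ belongs to $V$. The node $h_2$ has no edge with this letter in $G_2$. It is therefore the leaf of a clique $K''$, and $\lambda=2t+1$.

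Hence $h$ and $h'$ are reached, in some order, by words $\alpha KK''$ and $\beta K'K''$, and $z$ begins with $K'$. By the definition of the chains, every vertex of $K''$ is adjacent to all of $K$ and $K'$, and every vertex of $K'$ is adjacent to all of $K$. This is a clique of size $3t$, which proves the claim.

The assumed algorithm detects such a clique in time $O(\mu^{(t+1)(\omega-\delta)})$. For $t\ge2\omega/\delta$, the exponent is at most $(\omega-\delta/2)t$. □

## 6. Conclusion

We have characterized the existence of the lcs for any number of CLASSIC descriptions with total and partial attributes, under the modified semantics for individuals. As Küsters and Borgida conjectured, the binary problem remains polynomial. The number of descriptions matters more than the additional constructors. Each further description adds two to the exponent in the size bound $2^{\Theta(n^{2k-2})}$. For arbitrary sequences, existence is PSPACE-complete and the size is doubly exponential.

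Cohen et al. (1992) noted that $\mathcal S$-descriptions correspond to finitely generated right congruences on a free monoid, and the lcs to their intersection. In those terms, Theorem 4 says that it is PSPACE-complete to decide whether the intersection of a given sequence of such congruences is finitely generated, already over two letters.

We have not determined the exact exponent of the decision problem in every case. With total attributes and $k\in\{3,4\}$, the conditional lower bound is $2k-2$ and the upper bound is $\omega_k$. With mixed attributes, our upper bound is $2k$.
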